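# Optimal Rates for the Lasso via Stochastic Frank-Wolfe Methods with Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized Frank-Wolfe (FW) methods solve large Lasso problems by examining only $\kappa$ of the $p$ features at each iteration. Frandi, Ñanculef, Lodi, Sartori and Suykens stated that uniform sampling preserves the rate $O(C_f/k)$ of the deterministic method, where $C_f$ is the curvature constant. Their proof is flawed, and the rate established later, $O(C_f\,p/(\kappa k))$, gives no saving in total work.

In this paper we give a FW method with adaptive sampling, which examines $\kappa$ features per iteration and has expected error $O\big(C_f/k+C_f(p/(\kappa k))^3\big)$ for $6p/\kappa\le k\le p/8$. We prove a matching lower bound for all randomized methods that inspect features individually and activate one per iteration. In the sparse regime, the cost of accuracy $\varepsilon$ thus falls from $O(p\,C_f/\varepsilon)$ to $O(p\,(C_f/\varepsilon)^{1/3})$ dot products. The method applies to any convex function of bounded curvature on a polytope and needs no knowledge of $C_f$. It maintains an error certificate that is always valid, and its running time has exponential tails.

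## 1 Introduction

The Lasso [1] is a standard tool for regression with far more candidate features than a model can use. The FW algorithm [2] suits this setting because it adds at most one feature per step. Choosing that feature, however, takes a pass over all $p$ columns of the data.

Frandi et al. [3] proposed choosing it from a uniform sample of $\kappa$ columns. Their main result, Proposition 2, asserts an expected error of at most $4C_f/(k+2)$ after $k$ iterations, for every $\kappa$. They also asked for sampling conditions that give certifiable probability bounds. Kerdreux, Pedregosa and d'Aspremont [4] reported a problem in the proof and obtained a bound that is larger by a factor of about $p/\kappa$. This factor cancels the saving per iteration.

We determine how much of the saving can be kept. Our contributions are the following.

- We give a FW method for polytopes with $N$ vertices ($N=2p$ for the Lasso) that examines $\kappa$ vertices per iteration. For $k\ge\lceil N/\kappa\rceil$ it satisfies
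$$
\mathbb E\big[f(\alpha^{(k)})\big]-f(\alpha^*)=O\left(\frac{C_f}{k}+\Lambda^2C_f\Big(\frac{N}{\kappa k}\Big)^{3}\right),\qquad \Lambda=\frac{\ln(1+N)}{\ln(1+\kappa)} .
$$
The price of sampling is now an additive term that decays cubically. The factor $\Lambda$ is bounded whenever $\kappa$ is at least a fixed positive power of $N$.

- The method computes an upper bound on its own error that is valid in every run. This bound obeys the same rate, in expectation and with exponentially small failure probability. This answers the question of [3].

- We prove that $1/k+(p/(\kappa k))^3$ is the minimax rate of incremental methods for the Lasso, up to absolute constants, for all $\kappa$ and all $6p/\kappa\le k\le p/8$. In this range, the order of convergence claimed in [3] is attainable exactly when $k\gtrsim(p/\kappa)^{3/2}$. We also show that the bound of [4] is tight for the algorithm of [3], so the algorithm has to be changed.

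#### Structure of the Paper

Section 2 states the Lasso problem and reviews earlier work. Section 3 collects the facts about FW that we need. Section 4 presents the algorithm and its convergence theorem, Section 5 the lower bounds, and Section 6 some open questions. The longer proofs are in the Appendices.

## 2 The Lasso Problem

### 2.1 Formulation

Let $X\in\mathbb R^{m\times p}$ have columns $z_1,\dots,z_p$, and let $y\in\mathbb R^m$ and $\delta>0$. We consider
$$
\min_\alpha\ f(\alpha)=\tfrac12\|X\alpha-y\|_2^2\quad\text{s.t.}\quad\|\alpha\|_1\le\delta. \tag{1}
$$
Given the residual $y-X\alpha$, a partial derivative of $f$ costs one dot product with a column. As in [3], we measure work by the number of these products.

### 2.2 Related Work

The curvature constant of (1), defined in Section 3, is $C_f=2\delta^2\max_i\|z_i\|_2^2$. Write $K=C_f/\varepsilon$. Both the standard FW method [5, 6] and its subsampled version [4] reach accuracy $\varepsilon$ with $O(pK)$ dot products.

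Accelerated gradient descent in the $\ell_1$ geometry needs $O(p\sqrt{K\ln p})$ products [7] and gives up sparsity. For general smooth convex functions in high dimension, deterministic methods based on full gradients cannot improve the exponent $1/2$ [8]. Accelerated coordinate descent for the penalized Lasso has the same exponent [9]. Adaptive sampling has also been studied for coordinate descent, with gains that depend on the instance [10].

The exponent $1/3$ has appeared in two other settings. First, Ouyang [11] obtains error $O(L\delta^2/T^3)$ from $T$ full gradients of a convex quadratic on the $\ell_1$-ball, and Loginov et al. [12] treat general smooth functions in that setting. There $L$ is the *Euclidean* smoothness constant. For (1) it equals $\|X\|_2^2$, so $L\delta^2$ can exceed $C_f$ by a factor of order $p$.

Second, and closest to our work, Carmon, Jambulapati, Jin and Sidford minimize the maximum of $N$ smooth Lipschitz convex functions over a Euclidean or simplex domain with $\tilde O(N\varepsilon^{-1/3}+\varepsilon^{-2})$ evaluations [14]. They also show that the first term is necessary [13]. The dual of (1) is a problem of this type. Their methods use ball-oracle acceleration, lose logarithmic factors and work on the dual side. Ours produces sparse primal iterates by ordinary FW steps, assumes only bounded curvature, and loses no logarithm in the sparse regime.

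Finally, sketching or hashing an explicit data matrix can reduce arithmetic cost [14, 15]. Such preprocessing lies outside the cost model studied here.

| Method | Dot products |
|---|---|
| Standard FW [5, 6] | $O(pK)$ |
| FW with uniform sampling [4] | $O(pK)$ |
| Accelerated gradient [7] | $O(p\sqrt{K\ln p})$ |
| This paper, any $K\ge 1$ | $O(K+p(\ln p)^{2/3}K^{1/3})$ |
| This paper, $1\le K\le p$, using $O(K)$ features | $O(pK^{1/3})$ |
| Lower bound for the methods of Theorem 2(a), large $K$ | $\Omega(pK^{1/3})$ |

*Table 1. Work needed for accuracy $\varepsilon=C_f/K$.*

## 3 Frank-Wolfe Optimization

### 3.1 The Standard Frank-Wolfe Algorithm

We work with the more general problem
$$
\min_{\alpha\in\Sigma}f(\alpha),\qquad \Sigma=\operatorname{conv}\{u_1,\dots,u_N\}, \tag{2}
$$
where $f$ is convex and differentiable and $N\ge2$. For (1), the vertices $u_i$ are the $2p$ points $\pm\delta\mathbf e_j$. With the normalization of [3], the curvature constant $C_f$ is the least number such that
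$$
f(\alpha+\lambda(u-\alpha))\le f(\alpha)+\lambda(u-\alpha)^T\nabla f(\alpha)+\lambda^2C_f \tag{3}
$$
for all $\alpha,u\in\Sigma$ and $\lambda\in[0,1]$. We assume $0<C_f<\infty$.

Fix a minimizer $\alpha^*=\sum_i\mu_iu_i$, where $\mu$ is a probability vector. Define the primal gap, the *vertex gaps* and the duality gap by
$$
h(\alpha)=f(\alpha)-f(\alpha^*),\qquad g_i(\alpha)=(\alpha-u_i)^T\nabla f(\alpha),\qquad g(\alpha)=\max_i g_i(\alpha).
$$
Convexity gives
$$
h(\alpha)\le\sum_i\mu_i\,g_i(\alpha)\le g(\alpha). \tag{4}
$$
A *step towards* $u_i$ replaces $\alpha$ by a minimizer of $f$ on the segment $[\alpha,u_i]$. The standard algorithm computes all $N$ vertex gaps and steps towards a vertex with the largest one.

### 3.2 Theoretical Properties

We quote two results for comparison. Our proofs do not depend on them.

**Proposition 1** ([5, 6]). *The standard algorithm satisfies $h(\alpha^{(k)})\le4C_f/(k+2)$ for $k\ge1$.*

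**Proposition 2** ([4, Theorem 2.1], in our normalization). *Suppose that each step is taken towards the best vertex of a fresh random set, which contains every given vertex with probability $\varrho$. Then*
$$
\mathbb E\big[h(\alpha^{(k)})\big]\le\frac{4C_f+2h(\alpha^{(0)})}{\varrho k+2}.
$$

For the algorithm of [3] we have $\varrho=\kappa/p$. The bound claimed in [3] has no factor $\varrho$; it is stated with a constant $\tilde C_f$ that its proof takes to be $C_f$. That proof replaces the gradient by an unbiased estimate inside an inner product with the selected vertex. This is not valid, because the vertex depends on the same sample. Section 5 shows that the claimed bound is false.

## 4 Adaptive Randomized Frank-Wolfe for Lasso Problems

An *iteration* computes at most $\kappa$ vertex gaps, where $1\le\kappa\le N$, and makes at most one step. Put
$$
n=\lceil N/\kappa\rceil,\qquad \Lambda=\frac{\ln(1+N)}{\ln(1+\kappa)}\ge1 .
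$$
A *sweep* computes all the vertex gaps at a single point. It is charged as $n$ iterations, and the point moves only in the last of them.

### 4.1 Reweighted Frank-Wolfe Iterations

Algorithm 1 samples vertices from a distribution $w$, which it learns from occasional sweeps. It keeps a bound $H$ on the primal gap and runs in *epochs*, each of which tries to halve $H$.

---

**Algorithm 1.** Reweighted randomized Frank-Wolfe. Input: $\alpha^{(0)}\in\Sigma$ and $\kappa$.

1. Sweep at $\alpha^{(0)}$ and step towards the best vertex, obtaining $\alpha$. Set $H=g(\alpha^{(0)})+f(\alpha)-f(\alpha^{(0)})$ and $T=1$. If $H=0$, stop.

2. Begin an epoch. Set $w_i=1/N$ for all $i$, set $a=b=0$, and put
$$
\theta=\frac{TH}{4\Lambda},\qquad \eta=\frac{\ln(1+\kappa)}{\theta}=\frac{4\ln(1+N)}{TH}.
$$

3. While $a<T$ and $b<T$, perform a *round*:

   (i) With probability $1/n$, sweep and let $\mathcal S=\{1,\dots,N\}$. Otherwise let $\mathcal S$ consist of $\kappa$ independent draws from $w$, and compute their vertex gaps. Let $i_*$ maximize $g_i(\alpha)$ over $\mathcal S$, and put $\gamma=\max\{g_{i_*}(\alpha),0\}$.

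   (ii) If the round is a sweep and
$$
Z:=\sum_i w_i\,e^{\eta g_i(\alpha)}\le e^{\eta H/4}, \tag{5}
$$
   set $w_i\leftarrow w_ie^{\eta g_i(\alpha)}/Z$ for all $i$ and $a\leftarrow a+1$. In every other case set $b\leftarrow b+\min\{1,\gamma/\theta\}^2$.

   (iii) Step towards $u_{i_*}$.

4. If $a=T$, set $H\leftarrow H/2$. Otherwise set $T\leftarrow2T$. Go to 2.

---

We write $\alpha^{(k)}$ and $H^{(k)}$ for the values after $k$ iterations. They remain constant if the algorithm stops.

The idea behind the exponent is as follows. A sweep that finds a gap above $\theta$ lowers $f$ by at least $\theta^2/(4C_f)$, so an epoch has $O(C_fH/\theta^2)$ such sweeps. When all gaps are below $\theta$, either test (5) holds, or a sample from $w$ already finds an expected gap of order $H$. In the second case a cheap iteration makes the progress that is guaranteed for an exact FW step. Finally, $T=4\Lambda\theta/H$ successful tests prove that the error is at most $H/2$. The two counts of sweeps balance at $T\approx(\Lambda^2C_f/H)^{1/3}$, and doubling $T$ removes the need to know $C_f$.

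Several ingredients are borrowed. Raising the sampling weights of violated constraints is Clarkson's idea [16], and the weight calculation in Lemma 2 is the usual one for multiplicative weights [17]. Accepting vertices that are merely good enough, while halving a gap estimate, comes from lazy conditional gradients [18]. Occasional sweeps were suggested in [4] as a stopping test, and timing full passes by coin flips is familiar from variance reduction [19]. What is new is test (5) and the way it ties the number of sweeps to the progress of the cheap steps.

### 4.2 Complexity and Implementation Details

For (1), let $R=y-X\alpha$. The gap of the vertex $\pm\delta\mathbf e_j$ is
$$
\pm\delta\,z_j^TR-(X\alpha)^TR .
$$
The second term is common to all vertices. It is maintained, together with the objective and the exact stepsize, by the scalar recursions of [3, Section 4]. An iteration therefore costs at most $\kappa$ dot products and one residual update, as in [3].

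The weights take $O(N)$ memory. Updating them and rebuilding an alias table for sampling takes $O(N)$ scalar operations per sweep. Starting from $\alpha^{(0)}=0$, the iterate $\alpha^{(k)}$ has at most $k$ nonzero entries.

### 4.3 Convergence Analysis

We begin with a lemma that compares an exponential average with the best of $\kappa$ draws.

**Lemma 1.** *Let $r\in[0,1]^N$, let $w$ be a probability vector, and let $\mathcal S$ consist of $\kappa$ independent draws from $w$. Then*
$$
\ln\sum_iw_i(1+\kappa)^{r_i}\le2\ln(1+\kappa)\;\mathbb E\Big[\max_{i\in\mathcal S}r_i\Big].
$$

*Proof.* Put $P(s)=\sum_{i:\,r_i>s}w_i$. We have $r_i=\int_0^1\mathbf 1[r_i>s]\,ds$, and the left-hand side is a convex function of $r$. By Jensen's inequality it is at most
$$
\int_0^1\ln\big(1+\kappa P(s)\big)\,ds .
$$
The function $x\mapsto(1+1/x)\ln(1+x)$ is increasing for $x>0$, since its derivative is $(x-\ln(1+x))/x^2$. Hence, for $0\le x\le\kappa$,
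$$
\ln(1+x)\le2\ln(1+\kappa)\,\frac{x}{1+x}.
$$
Also $(1-P)^\kappa\le e^{-\kappa P}\le1/(1+\kappa P)$, and so
$$
\frac{\kappa P(s)}{1+\kappa P(s)}\le1-(1-P(s))^\kappa=\mathbb P\Big(\max_{i\in\mathcal S}r_i>s\Big).
$$
Take $x=\kappa P(s)$ and integrate over $s$. ∎

Our main result is the following.

**Theorem 1.** *There is an absolute constant $c$ such that, for every problem (2), every starting point, every $1\le\kappa\le N$ and every $k\ge n$, Algorithm 1 has the following properties.*

*(a) In every run, $h(\alpha^{(k)})\le H^{(k)}\le C_f$.*

*(b) In expectation,*
$$
\mathbb E\big[h(\alpha^{(k)})\big]\le\mathbb E\big[H^{(k)}\big]\le c\,C_f\left(\frac1k+\Lambda^2\Big(\frac N{\kappa k}\Big)^3\right).
$$

*(c) Let $0<\varepsilon\le C_f$, $M=(\Lambda^2C_f/\varepsilon)^{1/3}$ and $t\ge1$. If $k\ge580\,t\,(256\,C_f/\varepsilon+nM)$, then*
$$
\mathbb P\big(H^{(k)}>\varepsilon\big)\le e^{-tM}.
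$$

The proof is in Appendix A. We have not tried to optimize the constants, which are much larger than the 4 in Proposition 1. By part (a), stopping as soon as $H\le\varepsilon$ always returns an $\varepsilon$-approximate solution. Randomness affects only the time this takes.

### 4.4 Choosing the Sampling Size

The first term in Theorem 1(b) dominates once $k\ge\Lambda(N/\kappa)^{3/2}$. From then on, the rate per iteration has the same order as that of exact FW. In the large-scale experiments of [3], $\kappa$ is between $1\%$ and $3\%$ of $p$, and $\Lambda<2$. For a prescribed accuracy, the following choices are natural.

**Corollary 1.** *Let $K=C_f/\varepsilon\ge1$, and stop Algorithm 1 when $H\le\varepsilon$. The following bounds hold in expectation, and also with probability at least $1-\exp(-K^{1/3})$.*

*(a) With $\kappa=1$, it computes $O(K+N(\ln N)^{2/3}K^{1/3})$ vertex gaps.*

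*(b) If $K\le N$ and $\kappa=\lceil NK^{-2/3}\rceil$, it makes $O(K)$ iterations and computes $O(NK^{1/3})$ vertex gaps.*

*Proof.* By Theorem 1(c), the number of iterations is $O(K+n\Lambda^{2/3}K^{1/3})$ in both senses. This gives (a). In (b) we have $\kappa\ge N^{1/3}$, so $\Lambda\le3$. Moreover $n\le2K^{2/3}$ and $\kappa\le2NK^{-2/3}$. ∎

The condition $K\le N$ describes the range in which the sparsity guarantee of FW is informative. In that range, part (b) keeps the order of sparsity of exact FW and divides the work by a factor of order $K^{2/3}$.

## 5 Lower Bounds

### 5.1 Uniform Sampling

Kerdreux et al. [4] expected their bound to be tight. We confirm this with a version of the classical zigzag example [20]. In particular, no analysis of the algorithm of [3] could give Theorem 1.

**Proposition 3.** *Let $p\ge2$, $\kappa\le p$ and $\kappa k\ge p$. There are an instance of (1) and a starting point for which FW with uniform samples of $\kappa$ features has $\mathbb E[h(\alpha^{(k)})]\ge C_f\,p/(256\,\kappa k)$.*

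*Proof.* Take $\delta=1$, $y=(2,0)$, $z_1=(1,1)$, $z_2=(1,-1)$ and $z_j=0$ for $j>2$. Then $C_f=4$. Put $\nu=p/(32\kappa k)\le1/32$ and start at $\frac{1-\nu}2(\mathbf e_1+\mathbf e_2)$.

Write $X\alpha=(1-d,s)$, where $d\ge0$. Then $h=d+(d^2+s^2)/2$. Since $h$ never increases, $d+d^2+s^2\le3\nu$ throughout the run. The gaps of $\mathbf e_1$ and $\mathbf e_2$ are $d+d^2+s^2\mp s$. Every other vertex has gap at most $-1+d^2+s^2+|s|<0$, so a step towards it has length zero. The same holds for a step towards the origin.

We claim that $|s|\le3\nu$ throughout. This is true initially. If it holds before a step towards $\mathbf e_1$ or $\mathbf e_2$, the stepsize is at most $6\nu/(1-3\nu)^2\le8\nu<1$. After a nonzero step, the gap of that vertex therefore vanishes, which gives $|s|=d+d^2+s^2\le3\nu$ again.

Each nonzero step thus multiplies $d$ by at least $1-8\nu$. The number $J$ of such steps has mean at most $2\kappa k/p$, because the sample must contain feature 1 or 2. Hence $\mathbb E[h]\ge\mathbb E[d]\ge\nu(1-8\nu\,\mathbb E[J])\ge\nu/2$. ∎

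### 5.2 Arbitrary Sampling Rules

An *incremental method* for (1) knows $p$, $\delta$, $\|y\|_2$ and $C_f$. It keeps a set $A$ of features, initially empty, and accesses the data in two ways.

- *Inspecting* feature $i$ returns $z_i^Ty$, $z_i^Tz_i$, and $z_i^Tz_j$ for all $j\in A$.
- *Activating* feature $i$ inspects it and adds it permanently to $A$.

The output is a feasible point supported on $A$. All choices may be adaptive and randomized, and other computation is free. The method is *$\kappa$-incremental* if each iteration consists of at most $\kappa$ inspections and at most one activation.

One inspection determines $\nabla f(\alpha)_i$ at every point supported on $A$, and the method can optimize over $A$ at no cost. When started at zero, the algorithm of [3] and Algorithm 1 are $\kappa$-incremental. So are their variants with away steps or fully corrective steps.

**Theorem 2.** *Let $p\ge16$.*

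*(a) Suppose that an incremental method makes at most $p/8$ activations, and at most $Q$ inspections including the activations. Then on some instance of (1) its output satisfies*
$$
\mathbb E[h(\alpha)]\ge\frac{C_f}{16\,(9+128\,Q/p)^3}.
$$

*(b) For $1\le k\le p/2$, there is an instance of (1) on which every feasible point with at most $k$ nonzero entries has $h(\alpha)\ge C_f/(16k)$.*

Part (b) is the standard sparsity bound [5, 6]. Part (a) uses Nesterov's chain quadratic [21], hidden by a random permutation in the spirit of [13]. The additional difficulty is that the method may activate a constant fraction of the features and explore many parts of the chain at once. The proof is in Appendix B.

**Corollary 2.** *Let $p\ge16$, $1\le\kappa\le p$ and $6p/\kappa\le k\le p/8$. Then, up to absolute constants,*
$$
\inf_{\kappa\text{-incremental methods}}\ \ \sup_{\text{instances of (1)}}\ \frac{\mathbb E[h(\alpha^{(k)})]}{C_f}\ \asymp\ \frac1k+\Big(\frac p{\kappa k}\Big)^3 .
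$$

*Proof.* For the lower bound, apply both parts of Theorem 2, with $Q=(\kappa+1)k\le2\kappa k$.

For the upper bound, suppose first that $\kappa\ge p^{1/3}$. Then $(1+\kappa)^4\ge1+2p$, so $\Lambda\le4$. Also $n\le3p/\kappa\le k$, and Theorem 1(b) applies.

If $\kappa<p^{1/3}$, let $j=\lceil p^{1/3}/\kappa\rceil$. Use $j$ iterations to simulate one iteration of Algorithm 1 with sampling size $\kappa'=j\kappa\in[p^{1/3},2p^{1/3}]$. This simulates $k'=\lfloor k/j\rfloor$ iterations, and $\kappa'k'\ge\kappa k/2\ge3p$. Theorem 1(b), again with $\Lambda\le4$, gives the bound $O(1/k'+(p/(\kappa k))^3)$. Since $\kappa k\le p^{4/3}$,
$$
\frac1{k'}\le\frac{4p^{1/3}}{\kappa k}\le4\Big(\frac p{\kappa k}\Big)^3 .\qquad∎
$$

## 6 Conclusions and Perspectives

Uniform sampling does not reduce the worst-case work of FW on the Lasso, but adaptive sampling reduces it by a polynomial factor. In the sparse regime, the resulting rate $C_f/k+C_f(p/(\kappa k))^3$ is optimal among incremental methods, and it comes with a certificate that is never wrong.

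Several questions remain. Our lower bound does not cover methods that activate most of the features or preprocess the data matrix. We do not know whether the factor $\Lambda$ can be removed when $\kappa$ is very small and $k$ is much larger than $p$. Finally, the results are theoretical and the constants are large, so the practical value of the reweighting has yet to be tested.

## Appendix A: Proof of Theorem 1

Every step is a line search, so $f(\alpha)$ never increases.

**Lemma 2.** *From the end of line 1 onwards, $h(\alpha)\le H\le C_f$.*

*Proof.* By (4), $f(\alpha^*)\ge f(\alpha^{(0)})-g(\alpha^{(0)})$, so $h(\alpha)\le H$ after line 1. Inequality (3) with $\lambda=1$ gives $H\le C_f$.

Afterwards $H$ changes only when an epoch ends with $a=T$. Let $\alpha_1,\dots,\alpha_T$ be the points at which the weights were updated in that epoch, and let $Z_1,\dots,Z_T$ be the normalizing factors. By (5), the final weights satisfy
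$$
1\ge w_i=\frac{\exp\big(\eta\sum_{j=1}^Tg_i(\alpha_j)\big)}{N\,Z_1\cdots Z_T}\ge\frac1N\exp\Big(\eta\sum_{j=1}^Tg_i(\alpha_j)-\frac{\eta TH}4\Big).
$$
Hence, for every $i$,
$$
\frac1T\sum_{j=1}^Tg_i(\alpha_j)\le\frac{\ln N}{\eta T}+\frac H4\le\frac H2 .
$$
Averaging over $i$ with the weights $\mu_i$ and using (4), we get $\frac1T\sum_jh(\alpha_j)\le H/2$. The current point is at least as good as every $\alpha_j$, so $h(\alpha)\le H/2$. ∎

If the algorithm stops in line 1, Theorem 1 is trivial, so assume that it does not. Fix $0<\varepsilon\le C_f$ and put $M=(\Lambda^2C_f/\varepsilon)^{1/3}\ge1$. Call a round or an epoch *early* if it begins with $H>\varepsilon$. The *score* $Y\in[0,1]$ of a round is the amount by which it increases $a+b$.

**Lemma 3.** *In every run, all early epochs have $T\le8M$, and the scores of all early rounds sum to at most $94M$.*

*Proof.* Consider a round with $\gamma>0$. By (3), it lowers $f$ by at least $\lambda\gamma-\lambda^2C_f$ for every $\lambda\in[0,1]$. Taking $\lambda=1$ and using Lemma 2 gives $\gamma-C_f\le h(\alpha)\le C_f$. We may therefore take $\lambda=\gamma/(2C_f)$, and the decrease is at least $\gamma^2/(4C_f)$.

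Suppose that an epoch ends by doubling $T$. Then $b\ge T$, so the values of $\gamma^2$ in that epoch sum to at least $T\theta^2$. The total decrease of $f$ in the epoch is at most $H$, by Lemma 2. Thus $T\theta^2\le4C_fH$, and substituting $\theta=TH/(4\Lambda)$ gives
$$
T\le4\,(\Lambda^2C_f/H)^{1/3} \tag{6}
$$
for the value of $T$ before the doubling. Initially $T=1$ and $H\le C_f$, and $H$ never increases. It follows that at all times
$$
T\le8\,(\Lambda^2C_f/H)^{1/3}. \tag{7}
$$
This proves the first claim.

Before any round we have $a\le T-1$ and $b<T$. The scores in one epoch therefore sum to at most $2T$, and it remains to add up $T$ over the early epochs.

In the early epochs that end by doubling, the values of $T$ are distinct powers of two. By (6) each is at most $4M$, so their sum is at most $8M$.

Among the other early epochs, finished or not, there is at most one for each value of $H$. Number the values of $H$ above $\varepsilon$ in increasing order by $j=0,1,\dots$. The $j$-th value exceeds $2^j\varepsilon$. By (7), these epochs contribute at most $8M\sum_{j\ge0}2^{-j/3}\le39M$.

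The total score is therefore at most $2(8M+39M)=94M$. ∎

**Lemma 4.** *Conditionally on all that precedes a round, its score satisfies*
$$
\mathbb E[Y]\ge\min\Big\{\frac1n,\ \frac{\Lambda^2}{4T^2}\Big\}.
$$

*Proof.* The past determines $\alpha$, $w$, $H$ and $T$. It therefore determines the number $Z$ in (5), whether or not the round computes it.

If $Z\le e^{\eta H/4}$ or $g(\alpha)\ge\theta$, a sweep scores 1, and so $\mathbb E[Y]\ge1/n$.

Otherwise $Z>e^{\eta H/4}$ and $g(\alpha)<\theta$, so $Y=(\gamma/\theta)^2$ for both kinds of round. Put $r_i=\max\{g_i(\alpha),0\}/\theta\in[0,1]$. Since $e^{\eta\theta}=1+\kappa$, Lemma 1 shows that a sample $\mathcal S$ of $\kappa$ draws from $w$ satisfies
$$
\frac{\eta H}4<\ln Z\le\ln\sum_iw_i(1+\kappa)^{r_i}\le2\eta\theta\;\mathbb E\Big[\max_{i\in\mathcal S}r_i\Big].
$$
Thus $\mathbb E[\gamma]\ge H/8$ in a sampling round. The same bound holds in a sweep, whose $\gamma$ is at least that of any sample. By Jensen's inequality, $\mathbb E[Y]\ge(H/(8\theta))^2=\Lambda^2/(4T^2)$. ∎

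**Proof of Theorem 1.** Part (a) is Lemma 2.

*Part (c).* Put $W=n+256M^2/\Lambda^2$, so that
$$
MW=nM+256\,C_f/\varepsilon .
$$
Let $Y_j$ be the score of round $j$ if that round is early, and let $Y_j=1$ otherwise. By Lemmas 3 and 4, the conditional mean of $Y_j$ given the past is at least $1/W$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-Y_j}$ is at most $e^{-1/(2W)}$.

Let $\ell=\lceil192\,tMW\rceil$. If round $\ell$ is early, then so are all previous rounds, and Lemma 3 gives $\sum_{j\le\ell}Y_j\le94M$. By Markov's inequality,
$$
\mathbb P(\text{round }\ell\text{ is early})\le e^{94M}\,\mathbb E\Big[e^{-\sum_{j\le\ell}Y_j}\Big]\le e^{94M-\ell/(2W)}\le e^{-2tM}.
$$
The number of sweeps in the first $\ell$ rounds is binomial with mean $\ell/n$. By the Chernoff bound, it exceeds $2\ell/n$ with probability at most $e^{-\ell/(3n)}\le e^{-64tM}$.

Since $tM\ge1$, these two events together have probability at most $e^{-tM}$. Outside them, $H\le\varepsilon$ holds after $\ell$ rounds, and line 1 and these rounds take at most
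$$
n+\ell+n\cdot\frac{2\ell}n=n+3\ell\le580\,tMW
$$
iterations. As $H$ never increases, (c) follows.

*Part (b).* Put
$$
\varepsilon_k=C_f\left(\frac{256\cdot1160}{k}+\Lambda^2\Big(\frac{1160\,n}k\Big)^3\right).
$$
For $t\ge1$ and $\varepsilon=t^3\varepsilon_k$, both $256\,C_f/\varepsilon$ and $n(\Lambda^2C_f/\varepsilon)^{1/3}$ are at most $k/(1160\,t)$. Hence
$$
\mathbb P\big(H^{(k)}>t^3\varepsilon_k\big)\le e^{-t},
$$
by (c) if $\varepsilon\le C_f$ and by (a) otherwise. Integrating gives
$$
\mathbb E\big[H^{(k)}\big]\le\varepsilon_k\Big(1+\int_1^\infty3t^2e^{-t}\,dt\Big)\le7\varepsilon_k .
$$
Since $n\le2N/\kappa$, this proves (b). ∎

## Appendix B: Proof of Theorem 2

For part (a), put
$$
B=\lfloor p/8\rfloor,\qquad J=\lceil Q/B\rceil,\qquad d=\min\{1+8J,\ \lfloor p/2\rfloor\}.
$$
Since $B\ge p/16$, we have $d\le9+128\,Q/p$. Let $\pi$ be a uniformly random permutation of $\{1,\dots,p\}$. Consider the instance with $m=p+1$ and
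$$
z_{\pi(t)}=\mathbf e_t-\mathbf e_{t+1}\quad(1\le t\le p),\qquad y=\mathbf e_1,\qquad\delta=d .
$$
Its curvature constant is $C_f=4d^2$. Fix the random seed of the method, so that the method is deterministic.

Add a *root* $0$ and set $\pi(0)=\pi(p+1)=0$. The $p+1$ ordered pairs $(\pi(t),\pi(t+1))$, $0\le t\le p$, are called *links*; they form a directed cycle. The answer to an inspection of $i$ depends only on whether $i=\pi(1)$ and on which members of $A$ are linked to $i$.

Split the inspections into $J$ consecutive *blocks* of at most $B$ each. At the start, and after each block, declare *known* all links with an endpoint in $A\cup\{0\}$. The *history* consists of the answers received and the known links. Let $D$ be the least $t\ge1$ for which $(\pi(t),\pi(t+1))$ is not known. It exists because at most $2+p/4$ links are known.

**Lemma 5.** *After the last block, $\pi(D)\notin A$ and $\mathbb E[D]\le d$.*

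*Proof.* The first claim follows from the definition of $D$. Each of the links with $1\le t<D$ has an endpoint in $A$, so $D\le2|A|+1\le\lfloor p/2\rfloor$. Initially $D=1$. It therefore suffices to show that each block increases $D$ by at most 8 in conditional expectation.

*The conditional law.* Condition on the history at the start of a block. In any ordering that contains the known links, every member of $A\cup\{0\}$ has the same two neighbours, so the method produces the same history. Hence $\pi$ is uniform among these orderings.

The known links divide the elements into directed paths, possibly single points, which we call *segments*. Let $q$ be the number of segments not containing the root. Then $q\ge p-2-p/4\ge p/2+1$. These segments follow the root's segment in uniformly random order. Number their positions $1,\dots,q$.

*A necessary condition for progress.* Call a segment, and its position, *touched* if one of its features is inspected during the block. The link between two consecutive positions becomes known only if one of its endpoints is activated during the block. In that case one of the two positions is touched.

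The segment at position $r+1$, where $r\ge0$, contributes its length to the increase of $D$ only if all links before it become known. This requires a touched position in each of the $\lfloor r/2\rfloor$ disjoint pairs $\{1,2\},\{3,4\},\dots$ contained in $\{1,\dots,r\}$.

*Its probability.* Fix a segment $\sigma$ not containing the root. Condition further on $\sigma$ being at position $r+1$, an event of probability $1/q$. The other $q-1$ segments are uniformly arranged in the remaining positions.

Each answer in the block is determined by the earlier history and by the positions of the segments touched so far, including the one being inspected. Indeed, the links of previously active features are known, and newly active features lie in touched segments. Consequently, whenever the method touches one of these $q-1$ segments for the first time, its position is uniform among those not occupied by $\sigma$ or by segments touched before.

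The touched positions among the remaining $q-1$ are therefore contained in a uniformly random subset of size $B$. Any $j$ given positions among them are all touched with probability at most $(B/(q-1))^j\le4^{-j}$. There are $2^j$ ways to choose one position from each of $j$ pairs. So the necessary condition has probability at most $2^{-\lfloor r/2\rfloor}$.

Summing over segments and positions, the expected increase of $D$ is at most
$$
\sum_\sigma|\sigma|\sum_{r\ge0}\frac{2^{-\lfloor r/2\rfloor}}q\le\frac{4p}q\le8 .\qquad∎
$$

**Proof of Theorem 2.** (a) The first $D$ entries of $X\alpha$ sum to $\alpha_{\pi(D)}$, which is zero for the output $\alpha$ by Lemma 5. The first $D$ entries of $y-X\alpha$ therefore sum to 1, and the Cauchy-Schwarz inequality gives $f(\alpha)\ge1/(2D)$. By Jensen's inequality and Lemma 5,
$$
\mathbb E[f(\alpha)]\ge\frac1{2d}.
$$
Now define $\bar\alpha_{\pi(t)}=\max\{1-t/(2d),0\}$, recalling that $2d\le p$. Then $\|\bar\alpha\|_1=(2d-1)/2\le\delta$. The residual $y-X\bar\alpha$ has $2d$ entries equal to $1/(2d)$ and all others zero, so $f(\alpha^*)\le1/(4d)$. Therefore
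$$
\mathbb E[h(\alpha)]\ge\frac1{4d}=\frac{C_f}{16\,d^3}.
$$
This holds on average over $\pi$ for every seed. Hence some fixed $\pi$ satisfies it on average over the seed, and $d\le9+128\,Q/p$ gives the claim.

(b) Take $X=I_p$, $\delta=1$ and $y=\frac1{2k}\sum_{j\le2k}\mathbf e_j$. Then $C_f=2$ and $f(\alpha^*)=0$. A point with at most $k$ nonzero entries vanishes on at least $k$ of the first $2k$ coordinates. Its objective value is therefore at least $1/(8k)=C_f/(16k)$. ∎
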